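# Weak Informativity and the Smallest Scales of a Multivariate $t$ Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Jang (2011) showed that a $k$-dimensional $t$ prior with $\lambda$ degrees of freedom is asymptotically uniformly weakly informative, relative to a normal prior with the same center, when all its relative scale eigenvalues exceed a common threshold. For $\lambda\ge1$ we determine, up to a universal factor, how far this condition can be relaxed: the $m$th smallest eigenvalue can be of order $(\lambda+m)^2/\{\lambda(\lambda+k)\}$ and no smaller. We give a sufficient condition and a necessary condition of this order, each with its best constant. The sufficient condition extends to finite samples when the two scale matrices commute and their eigenvalues are suitably ordered. As a result, a $t$ prior can be uniformly weakly informative at every sample size while, for fixed $\lambda$ and $n$, its credible intervals for the first $o(\sqrt k)$ coordinates have base-prior coverage tending to zero. We also characterize the $t$ priors all of whose linear marginals are asymptotically uniformly weakly informative.

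## 1. Introduction

Suppose that a $N_k(\mu_0,\Sigma_1)$ prior has been elicited for a normal mean, and that we wish to replace it with a more cautious multivariate $t$ prior $t_k(\mu_0,\Sigma_2,\lambda)$. How small can $\Sigma_2$ be? Evans and Jang (2011), developing an idea of Gelman (2006), made this a precise question. They call the replacement uniformly weakly informative if, for data generated under the base prior, it leads to prior-data conflict no more often than the base prior does, whatever the cutoff.

The answer is expressed through the eigenvalues $b_1\le\cdots\le b_k$ of $\Sigma_1^{-1}\Sigma_2$. When the replacement is itself normal, Evans and Jang show that $b_1\ge1$ is necessary and sufficient, so that no direction can be made more informative. For a $t$ prior, their Theorem 3 gives the large-sample sufficient condition
$$
b_1\ge\tau_k^2,\qquad \tau_k^2=\frac2\lambda\left\{\frac{\Gamma((\lambda+k)/2)}{\Gamma(\lambda/2)}\right\}^{2/k}. \tag{1}
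$$
They prove necessity for $k=1$, and note that they have no characterization in terms of marginal priors. For fixed $\lambda$, the threshold in (1) grows linearly with $k$.

We show that the smallest possible $b_1$ in fact decreases like $1/k$. More generally, for $\lambda\ge1$, the large-sample requirement on $b_m$ is of order
$$
w_m=\frac{(\lambda+m)^2}{\lambda(\lambda+k)}. \tag{2}
$$
It is sufficient that $b_m\ge e\,w_m$ for all $m$, and necessary that $b_m\ge w_m/56$ for all $m$. So a number of directions of order $\sqrt k$, and no more, can have a much smaller scale than under the base prior. Section 2 reduces the problem to a stochastic inequality. Section 3 gives the bounds, a finite-sample version for commuting scale matrices, and an exact large-sample condition for all marginal priors to be weakly informative. Section 4 applies these results to credible intervals and to transitivity. Proofs are in the Appendix.

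Later work, such as Chakraborty, Nott and Evans (2022), searches for weakly informative priors by simulation, and we know of no published analytic improvement of (1). The closest probabilistic results compare a gamma variable with a scale mixture of gamma variables (Yu, 2009), which covers the case of equal $b_m$, or compare two weighted sums of gamma variables (Bock et al., 1987; Yu, 2011). Ley and Neven (2012) study how the heights of the $t$ and normal densities at the mode depend on the dimension. Gelman, Simpson and Betancourt (2017) stress that the joint and marginal behavior of a prior can differ greatly in high dimensions, and our results quantify such a difference for weak informativity.

## 2. Comparing Priors

We take $\mu_0=0$ throughout. For a sample of $n$ from $N_k(\mu,I)$, the sample mean $T$ is minimal sufficient. Let $\Pi_1=N_k(0,\Sigma_1)$ and $\Pi_2=t_k(0,\Sigma_2,\lambda)$, with $\Sigma_1,\Sigma_2$ positive definite and $\lambda>0$. Thus $\Pi_2$ is the law of $\Sigma_2^{1/2}Z/\sqrt U$, where $Z\sim N_k(0,I)$ is independent of $U\sim\chi^2_\lambda/\lambda$. Note that $\tau_k^k=E(U^{k/2})$.

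Write $M_{i,n}$ for the prior predictive distribution of $T$ under $\Pi_i$, and $m_{i,n}$ for its density. The check of Evans and Moshonov (2006) uses the $P$-value
$$
P_{2,n}(t)=M_{2,n}\bigl(m_{2,n}(T)\le m_{2,n}(t)\bigr).
$$

**Definition 1** (Evans and Jang, 2011). The prior $\Pi_2$ is *uniformly weakly informative* relative to $\Pi_1$ at sample size $n$ if $M_{1,n}(P_{2,n}(T)\le\gamma)\le\gamma$ for all $\gamma\in(0,1)$. It is *asymptotically* so if the limit of this probability as $n\to\infty$ is at most $\gamma$ for all $\gamma\in(0,1)$.

A prior that is uniformly weakly informative for every $n$ is also asymptotically so. Our lower bounds therefore apply to such priors as well.

Write $X\le_{st}Y$ if $P(X>x)\le P(Y>x)$ for all $x$. Put
$$
Q_b=\sum_{i=1}^k Z_i^2/b_i,\qquad R_j=\chi^2_j/U,
$$
where $\chi^2_j$ is independent of $U$ and $R_0=0$. Call a nondecreasing positive vector $b$ *feasible* if $Q_b\le_{st}R_k$. Let $G_m$ and $H_{k,\lambda}$ denote the $\chi^2_m$ and $F_{k,\lambda}$ distribution functions.

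**Lemma 1.** *Let $\lambda>0$.*

(i) *$\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$ if and only if $b$ is feasible.*

(ii) *If $b$ is feasible, then $b_1\cdots b_k\ge\tau_k^{2k}$.*

(iii) *The infimum of $b_m$ over feasible vectors is*
$$
K_{m,k}(\lambda)=\sup_{0<\gamma<1}\frac{G_m^{-1}(\gamma)}{k\,H_{k,\lambda}^{-1}(\gamma)}.
$$

Part (i) is contained in Evans and Jang's proof of (1), and (ii) is their comparison of modes, carried out in $k$ dimensions. By (ii), the threshold in (1) cannot be lowered when the eigenvalues are equal. Any improvement must trade one direction against another.

## 3. Deriving Weakly Informative $t$ Priors

### 3.1 Comparing eigenvalues

Define
$$
c_*=\max_{0<y<1}\,y(y-1-\log y)=0.1619\ldots.
$$
The following is our main result.

**Theorem 1.** *Let $k\ge1$, and let $w_m$ be given by (2).*

(i) *If $\lambda>0$ and $b_m\ge e^{m/(\lambda+m)}w_m$ for $m=1,\dots,k$, then $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$. In particular, this holds if $b_m\ge e\,w_m$ for all $m$.*

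(ii) *If $\lambda\ge1$ and $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$, then for $m=1,\dots,k$,*
$$
b_m\ge c_*\frac{(\lambda+m-2)^2}{\lambda(\lambda+k)}\qquad\text{and}\qquad b_m\ge\frac{w_m}{56}.
$$

(iii) *The constants $e$ and $c_*$ are best possible. For any fixed $\lambda>0$ and $C<e$, the vector $(Cw_1,\dots,Cw_k)$ is infeasible for all large $k$. The first bound in (ii) is false with any constant larger than $c_*$, even when restricted to $\lambda=2$.*

For $\lambda\ge1$, Theorem 1 characterizes the property up to multiplication of $\Sigma_2$ by a universal constant. In particular, all the eigenvalues can be within a constant factor of their individual infima at the same time. Since $\tau_k^2$ is of order $w_k$, the requirement that (1) places on $b_m$ can be reduced by a factor of order $\{(\lambda+k)/(\lambda+m)\}^2$, and by no more. As $\lambda\to\infty$, the condition $b_m\ge e^{m/(\lambda+m)}w_m$ becomes $b_m\ge1$, which is the exact condition for a normal prior.

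For example, consider a Cauchy prior with $k=100$. Condition (1) requires $b_1\ge37.0$. Part (i) allows $b_1=0.066$, provided that the eigenvalues increase quadratically to about $272$.

### 3.2 Comparing priors at a finite sample size

For finite $n$, the contours of $m_{2,n}$ are generally not ellipsoids, and Lemma 1 does not apply. The small eigenvalues are nevertheless still available.

**Theorem 2.** *Let $\lambda>0$. Suppose that, in some orthonormal basis, $\Sigma_1=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2)$ and $\Sigma_2=\operatorname{diag}(s_1,\dots,s_k)$ with $s_1\le\cdots\le s_k$. If*
$$
s_i\ge d_i(\sigma_i^2+1/n),\qquad i=1,\dots,k,
$$
*for some feasible vector $d$, then $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$ at sample size $n$.*

This gives a construction for any $\Sigma_1$: list its eigenvalues in increasing order and take $s_i=e\,w_i(\sigma_i^2+1/n)$. When $\Sigma_1=I$, doubling any feasible vector produces a prior that is uniformly weakly informative for every $n\ge1$.

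### 3.3 Comparing marginal priors

Let $A$ be an $m\times k$ matrix of rank $m$. The marginal priors of $A\mu$ are $N_m(0,A\Sigma_1A')$ and $t_m(0,A\Sigma_2A',\lambda)$, and they can be compared using $AT$. Theorem 1 shows that weak informativity need not pass to these marginals. The next result says exactly when it does.

**Theorem 3.** *Let $\lambda>0$. The marginal of $A\mu$ under $\Pi_2$ is asymptotically uniformly weakly informative relative to its marginal under $\Pi_1$, for every $m\le k$ and every such $A$, if and only if*
$$
b_1\cdots b_m\ge\tau_m^{2m},\qquad m=1,\dots,k. \tag{3}
$$

Since $\tau_m$ increases with $m$, (1) implies (3). In contrast with Theorem 1, condition (3) forces $b_m\ge\tau_m^2$, a bound that does not depend on $k$.

## 4. Applications

### 4.1 Credible intervals under a weakly informative prior

One might hope that the heavy tails of a $t$ prior would make its small scales harmless. The following example shows that they need not.

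**Theorem 4.** *Fix $\lambda>0$. Let $\Pi_1=N_k(0,I)$ and $\Pi_2=t_k(0,2e\operatorname{diag}(w_1,\dots,w_k),\lambda)$. Then $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$ for every $n\ge1$.*

*Now let $k\to\infty$, with $m$ and $n$ depending on $k$ so that $nm^2/k\to0$. If $\mu\sim\Pi_1$ and $T\mid\mu\sim N_k(\mu,I/n)$, then the probability that the equal-tailed $\Pi_2$-credible interval for $\mu_m$, of any fixed content less than 1, contains $\mu_m$ tends to $0$.*

The corresponding intervals under the base prior and under the flat prior have exactly their nominal coverage. So a prior can be weakly informative at every level and every sample size, and yet override both the data and the base prior on $o(\sqrt k)$ coordinates.

The order $\sqrt k$ is the limit for such small scales. By Theorem 1(ii), when $\lambda\ge1$, a $t$ prior that is uniformly weakly informative for every $n$ has at most $\{56\varepsilon\lambda(\lambda+k)\}^{1/2}$ relative eigenvalues below $\varepsilon$.

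### 4.2 Hierarchies of weakly informative priors

One proposed response to prior-data conflict is to move through a hierarchy of successively more weakly informative priors; see Evans (2019). The lower bounds show that each member should be compared directly with the base prior.

**Corollary 1.** *For every $k\ge2$ and $\lambda>0$, there are a normal prior $\Pi_1$ and $t$ priors $\Pi_2,\Pi_3$ with $\lambda$ degrees of freedom, all centered at $0$, such that $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$, and $\Pi_3$ is so relative to $\Pi_2$, but $\Pi_3$ is not so relative to $\Pi_1$.*

## 5. Conclusions

For $\lambda\ge1$, the large-sample requirement on a weakly informative $t$ prior is, up to a universal factor, the quadratic profile (2). The prior can be very informative in some directions because the conflict check pools all directions. If marginal inferences are to be reported, it is natural to require weak informativity of every marginal, and (3) is then the exact large-sample condition.

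We have not optimized the constant $1/56$, and we make no claim that the bounds of Theorem 1(ii) hold for $\lambda<1$. We also do not know whether (3) is sufficient at every finite sample size for arbitrary $\Sigma_1$ and $\Sigma_2$.

## Appendix

**Proof of Lemma 1.** (i) As $n\to\infty$, $M_{i,n}\to\Pi_i$ in total variation, and $m_{2,n}$ converges uniformly to the density of $\Pi_2$. That density is strictly decreasing in $t'\Sigma_2^{-1}t$. This quadratic form has the continuous distribution of $R_k$ under $\Pi_2$, and that of $Q_b$ under $\Pi_1$. So the limit in Definition 1 is $P(Q_b\ge r_\gamma)$, where $P(R_k\ge r_\gamma)=\gamma$.

(ii) The variables $Q_b$ and $R_k$ are the squared lengths of $N_k(0,\operatorname{diag}(1/b_i))$ and $t_k(0,I,\lambda)$ vectors. Comparing their densities at the origin gives
$$
\lim_{x\downarrow0}\frac{P(Q_b\le x)}{P(R_k\le x)}=\frac{(b_1\cdots b_k)^{1/2}}{\tau_k^k}. \tag{A.1}
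$$
Feasibility requires this limit to be at least 1.

(iii) Note that $\chi^2_m/a\le_{st}R_k$ if and only if $a\ge K_{m,k}(\lambda)$. Since $Q_b\ge(Z_1^2+\cdots+Z_m^2)/b_m$, every feasible $b$ satisfies
$$
\chi^2_m/b_m\le_{st}R_k. \tag{A.2}
$$
Conversely, let $a>K_{m,k}(\lambda)$. If $m=k$, then $(a,\dots,a)$ is feasible. Otherwise put $Q^{(B)}=\chi^2_m/a+\chi^2_{k-m}/B$, with independent summands, and choose $B_0\ge a$ with $a^mB_0^{k-m}>\tau_k^{2k}$. By (A.1), and since $Q^{(B_0)}$ has an exponential tail while $R_k$ has a polynomial tail,
$$
P(Q^{(B)}\le x)\ge P(R_k\le x)
$$
for $B=B_0$ and all $x$ outside a compact interval $[x_0,x_1]\subset(0,\infty)$. The same then holds for all $B\ge B_0$.

On $[x_0,x_1]$ the left side increases, as $B\to\infty$, to $G_m(ax)>P(R_k\le x)$. The convergence is uniform by Dini's theorem. So for large $B$ the vector with $m$ entries $a$ and $k-m$ entries $B$ is feasible. ∎

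The sufficient condition in Theorem 1 comes from the next lemma. Each time two dimensions are added, the weights of all the earlier dimensions can be increased.

**Lemma A.1.** *For $\lambda>0$ and integers $j\ge0$,*
$$
e^{2/(\lambda+j)}R_j+\frac{\lambda}{\lambda+j}\,e^{-j/(\lambda+j)}\chi^2_2\ \le_{st}\ R_{j+2},
$$
*where the two summands are independent.*

*Proof.* For $j=0$, this is the inequality $P(R_2>r)=(1+r/\lambda)^{-\lambda/2}\ge e^{-r/2}$. For $j>0$, put
$$
a=j/2,\qquad N=(\lambda+j)/2,\qquad x=a/N\in(0,1),\qquad\theta=Ne^x.
$$
Let $F_a$ and $f_a$ be the distribution function and density of $R_j/\lambda$, so that $f_a(r)=r^{a-1}(1+r)^{-N}/B(a,\lambda/2)$. With $p=r/(1+r)$, we have
$$
f_{a+1}(r)=\frac{Np}{a}f_a(r),\qquad F_a(r)-F_{a+1}(r)=\frac{rf_a(r)}{a},
$$
where the second identity follows by differentiation. We claim that
$$
F_{a+1}(r)+f_{a+1}(r)/\theta\le F_a(re^{-1/N}),\qquad r>0. \tag{A.3}
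$$
By the two identities, (A.3) is equivalent to
$$
F_a(r)-F_a(re^{-1/N})\le\frac{rf_a(r)}a\{1-e^{-x}(1-p)\}. \tag{A.4}
$$

The function $u\mapsto\log\{e^uf_a(e^u)\}$ is concave, with derivative $a-Np$ at $u=\log r$. Bounding it by its tangent shows that the left side of (A.4) is at most
$$
rf_a(r)\int_0^{1/N}e^{s(Np-a)}\,ds=\frac{rf_a(r)}a\;x\int_0^1e^{t(p-x)}\,dt.
$$
Now $x\int_0^1e^{t(p-x)}dt$ is convex in $p$. It equals $1-e^{-x}$ at $p=0$, and is at most $xe^{1-x}\le1$ at $p=1$. It therefore lies below the line $1-e^{-x}(1-p)$ on $[0,1]$, which proves (A.3).

Let $\xi$ be an independent standard exponential variable. By (A.3),
$$
\begin{aligned}
P(e^{1/N}R_j/\lambda+\xi/\theta\le r)&=\int_0^r\theta e^{-\theta(r-y)}F_a(ye^{-1/N})\,dy\\
&\ge e^{-\theta r}\int_0^r\{e^{\theta y}F_{a+1}(y)\}'\,dy=F_{a+1}(r).
\end{aligned}
$$
Multiplying the variables by $\lambda$, and using $2\xi\sim\chi^2_2$, gives the result. ∎

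**Proof of Theorem 1(i).** If $k$ is even, start from $R_0=0$. If $k$ is odd, start from $Z_1^2\le_{st}R_1$, which follows from (1) in dimension one because $\tau_1=E\sqrt U\le1$. Apply Lemma A.1 for successive $j\le k-2$ with the parity of $k$. The order $\le_{st}$ is preserved by positive scaling and by adding an independent variable. Hence $\sum_iZ_i^2/\tilde b_i\le_{st}R_k$, where
$$
\tilde b_{j+1}=\tilde b_{j+2}=\frac{(\lambda+j)\,e^{j/(\lambda+j)}}{\lambda\,\rho_{j+2}},\qquad\rho_l=\prod_{i=l,\,l+2,\,\dots,\,k-2}e^{2/(\lambda+i)},
$$
with $\rho_k=1$, and with $\tilde b_1=1/\rho_1$ when $k$ is odd.

Since $e^{2/(\lambda+i)}\ge(\lambda+i+2)/(\lambda+i)$, we have $\rho_l\ge(\lambda+k)/(\lambda+l)$. So, for $m\in\{j+1,j+2\}$,
$$
\tilde b_m\le e^{j/(\lambda+j)}\frac{(\lambda+j)(\lambda+j+2)}{\lambda(\lambda+k)}\le e^{m/(\lambda+m)}w_m.
$$
For odd $k$, also $\tilde b_1\le(\lambda+1)/(\lambda+k)\le w_1$. The hypothesis therefore gives $b_m\ge\tilde b_m$ for all $m$, and $b$ is feasible. ∎

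**Proof of Theorem 1(ii).** Let $\psi$ be the digamma function and put $g(v)=2\exp\{\psi(v/2)\}$. We use the standard bounds $\psi(z)<\log z$ and $\psi'(z)>1/z+1/(2z^2)$ for $z>0$, and $\psi(z)>\log(z-1/2)$ for $z>1/2$. In particular, $v-1<g(v)<v$.

For $s>-v$,
$$
2\log E\{(\chi^2_v)^{s/2}\}=\int_0^s\log g(v+u)\,du.
$$
The functional $(2/s)\log E(X^{s/2})$ is increasing in stochastic order for either sign of $s$. Applying it to (A.2) gives, for nonzero $s\in(-m,\lambda)$,
$$
\log(\lambda b_m)\ge\frac1s\int_0^s\log\frac{g(m+u)g(\lambda-u)}{g(k+u)}\,du.
$$
As $g(k+u)<\lambda+k$, it follows that
$$
\log\{\lambda(\lambda+k)b_m\}\ge\frac1s\int_0^s\log\{g(m+u)g(\lambda-u)\}\,du. \tag{A.5}
$$

Put $M=\lambda+m-2$. The first bound is trivial if $M=0$, so suppose $M>0$. Let $z=(m-1)/M\in[0,1]$ and substitute $y=z+u/M$. Values $y\in[0,1]$ correspond to $u\in[1-m,\lambda-1]\subset(-m,\lambda)$, and for these
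$$
g(m+u)g(\lambda-u)\ge M^2y(1-y).
$$
It is thus enough to find $z'\in[0,1]$, $z'\ne z$, such that the average of $\log\{y(1-y)\}$ between $z$ and $z'$ is at least $\log c_*$. By symmetry we can assume $z\le1/2$.

The maximizer $y_*=0.2031\ldots$ in the definition of $c_*$ satisfies $-\log y_*=2(1-y_*)$. Hence $c_*=y_*(1-y_*)$. Define
$$
\Phi(z)=\int_z^{1-y_*}\log\frac{y(1-y)}{c_*}\,dy.
$$
Direct integration gives $\Phi(0)=-2(1-y_*)-\log y_*=0$. The integrand is negative on $(0,y_*)$ and positive on $(y_*,1-y_*)$. So $\Phi\ge0$ on $[0,1-y_*]$, and we can take $z'=1-y_*$. This proves the first bound.

If $\lambda+m\ge3$, the first bound gives $b_m\ge c_*w_m/9>w_m/56$. Otherwise $m=1$ and $1\le\lambda<2$. Letting $s\to0$ in (A.5) gives $\lambda(\lambda+k)b_1\ge g(1)g(\lambda)$. On $[1,2]$,
$$
(\log g)'(v)\ge\frac1v+\frac1{v^2}\ge\frac2{v+1},
$$
so $g(\lambda)\ge g(1)(\lambda+1)^2/4$. Since $g(1)=0.2807\ldots$, we obtain $b_1\ge g(1)^2w_1/4>w_1/56$. ∎

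**Proof of Theorem 1(iii).** For fixed $\lambda$, Stirling's formula gives
$$
(w_1\cdots w_k)^{1/k}\sim\frac{k}{e^2\lambda},\qquad\tau_k^2\sim\frac{k}{e\lambda}.
$$
The statement about $e$ follows from Lemma 1(ii).

For the statement about $c_*$, fix $c\in(c_*,1)$ and put $\ell(y)=y-1-\log y$. We first show that, for some integer $J\ge2$,
$$
\delta=\inf_{0<y\le1}\Bigl\{J\log\Bigl(1+\frac c{Jy}\Bigr)-\ell(y)\Bigr\}>0.
$$
The first term increases with $J$. For $y\le c^2/4$ it is at least
$$
2\log\{c/(2y)\}\ge-\log y\ge\ell(y)+3/4.
$$
On $[c^2/4,1]$, the expression in braces converges uniformly, as $J\to\infty$, to $c/y-\ell(y)\ge c-c_*$. So a suitable $J$ exists, and we fix it.

Take $\lambda=2$, $m=2\alpha$ and $k=2J\alpha$, with $\alpha$ a large integer. We show that $K_{m,k}(2)\le c\alpha/J=cm^2/(2k)$. Here $P(R_k\le2r)=(1+1/r)^{-J\alpha}$. Writing $X$ for a $\mathrm{Gamma}(\alpha,1)$ variable and setting $r=Jy/c$, we must prove that
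$$
P(X\le\alpha y)\ge\Bigl(1+\frac c{Jy}\Bigr)^{-J\alpha},\qquad y>0. \tag{A.6}
$$

For $y\le1$, the Poisson representation of the gamma distribution function and the bound $\alpha!\le e\,\alpha^{\alpha+1/2}e^{-\alpha}$ give
$$
P(X\le\alpha y)\ge\frac{(\alpha y)^\alpha e^{-\alpha y}}{\alpha!}\ge\frac{e^{-\alpha\ell(y)}}{e\sqrt\alpha}.
$$
This proves (A.6) for $y\le1$ as soon as $e^{\alpha\delta}\ge e\sqrt\alpha$.

For $y>1$, we have $P(X>\alpha y)\le\min(1/2,1/y)$, by Markov's inequality and because a gamma median lies below the mean. If $c\alpha\ge2$, Bernoulli's inequality gives
$$
1-\Bigl(1+\frac c{Jy}\Bigr)^{-J\alpha}\ge\frac{c\alpha}{y+c\alpha}\ge\frac2{y+2}\ge\min(1/2,1/y).
$$
So (A.6) holds for all large $\alpha$.

By Lemma 1(iii), the infimum over feasible vectors of $b_m\lambda(\lambda+k)/(\lambda+m-2)^2$ is then at most $c(k+2)/k$. Let $\alpha\to\infty$ and then $c\downarrow c_*$. ∎

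**Proof of Theorem 2.** For $y\in[0,\infty)^k$, let $S_j(y)=y_j+\cdots+y_k$ and $S=(S_1,\dots,S_k)$. We first show that, for every bounded, coordinatewise nondecreasing measurable $\varphi$,
$$
E\,\varphi\bigl(S(Z_1^2/d_1,\dots,Z_k^2/d_k)\bigr)\le E\,\varphi\bigl(S(Z_1^2/U,\dots,Z_k^2/U)\bigr). \tag{A.7}
$$

Write each vector of squares as $qp$, where $q$ is its sum and $p$ lies in the unit simplex. On the right of (A.7), $q\sim R_k$ is independent of $p$, which has the Dirichlet$(1/2,\dots,1/2)$ law $\mathcal D$. On the left, $q\sim Q_d$, and given $q$ the density of $p$ with respect to $\mathcal D$ is proportional to
$$
W_q(p)=\exp\Bigl\{-\frac q2\sum_{j=2}^k(d_j-d_{j-1})S_j(p)\Bigr\}.
$$

Under $\mathcal D$, the ratios $V_j=S_{j+1}(p)/S_j(p)$ are independent, and $S_j(p)=V_1\cdots V_{j-1}$. The function $\varphi(qS(p))$ is nondecreasing in the $V_j$, while $W_q$ is nonincreasing in them. Such functions of independent variables have nonpositive covariance (Esary, Proschan and Walkup, 1967). So the conditional expectation given $q$ on the left of (A.7) is at most $\bar\varphi(q)=E_{\mathcal D}\,\varphi(qS(p))$. As $\bar\varphi$ is nondecreasing and $d$ is feasible, $E\bar\varphi(Q_d)\le E\bar\varphi(R_k)$. This proves (A.7).

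Now put $v=1/n$, $y_i=t_i^2/s_i$, $\kappa_0=0$ and $\kappa_i(u)=us_i/(uv+s_i)$. Summation by parts gives
$$
m_{2,n}(t)=E\Bigl[\prod_{i=1}^k\{2\pi(v+s_i/U)\}^{-1/2}\exp\Bigl\{-\frac12\sum_{j=1}^k\bigl(\kappa_j(U)-\kappa_{j-1}(U)\bigr)S_j(y)\Bigr\}\Bigr].
$$
Because the $s_i$ are ordered, $\kappa_j\ge\kappa_{j-1}$. Hence $m_{2,n}(t)=h(S(y))$ with $h$ coordinatewise nonincreasing.

Under $M_{1,n}$ we can write $y_i=(\sigma_i^2+v)Z_i^2/s_i\le Z_i^2/d_i$. Under $M_{2,n}$ we can write $y_i=(v/s_i+1/U)Z_i^2\ge Z_i^2/U$. Taking $\varphi$ in (A.7) to be the indicator of $\{h\le r\}$ gives
$$
M_{1,n}(m_{2,n}(T)\le r)\le M_{2,n}(m_{2,n}(T)\le r)\qquad\text{for all }r.
$$
Finally, $m_{2,n}$ decreases strictly along rays, so its level sets are null. The last display is therefore equivalent to uniform weak informativity (Evans and Jang, 2011, Lemma 1). ∎

**Proof of Theorem 3.** Lemma 1 applies to each pair of marginals, since its limit does not depend on the sampling covariance. Choose linear coordinates in which $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(b_1,\dots,b_k)$. Applying Lemma 1(ii) to the first $m$ coordinates shows that (3) is necessary.

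For sufficiency, the Courant–Fischer theorem shows that the $i$th smallest eigenvalue of $(A\Sigma_1A')^{-1}A\Sigma_2A'$ is at least $b_i$. So (3) passes to every marginal, and we need only show that it implies feasibility. Put
$$
\beta_i=\frac2\lambda\,\frac{\Gamma^2((\lambda+i)/2)}{\Gamma^2((\lambda+i-1)/2)}.
$$
The $\beta_i$ increase, by log-convexity of $\Gamma$, and $\beta_1\cdots\beta_m=\tau_m^{2m}$.

By the beta–gamma independence property, the variables
$$
Y_i=\frac{Z_i^2}{\lambda U+Z_1^2+\cdots+Z_{i-1}^2}
$$
are independent, and $(\lambda+i-1)Y_i\sim F_{1,\lambda+i-1}$. Condition (1) in dimension one, with $\lambda+i-1$ degrees of freedom, gives $Z_i^2/\beta_i\le_{st}\lambda Y_i$. Since $\lambda\sum_iY_i\le\sum_iZ_i^2/U$, it follows that $Q_\beta\le_{st}R_k$.

Condition (3) says that $(-\log b_i)$ is weakly submajorized by $(-\log\beta_i)$. Hence there are $a_i\ge1/b_i$ such that $(\log a_i)$ is majorized by $(-\log\beta_i)$ (Marshall and Olkin, 1979, 5.A.9). For independent, identically distributed gamma variables $X_i$, if $(\log a_i)$ is majorized by $(\log a_i')$, then $\sum a_iX_i\le_{st}\sum a_i'X_i$ (Yu, 2011, Theorem 1 and Corollary 1). Therefore $Q_b\le\sum a_iZ_i^2\le_{st}Q_\beta\le_{st}R_k$. ∎

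**Proof of Theorem 4.** Put $s_i=2e\,w_i$ and $v=1/n\le1$. The first statement follows from Theorem 1(i) and Theorem 2 with $d_i=e\,w_i$.

Posterior expectations below are computed under $\Pi_2$, while statements in probability refer to data generated under $\Pi_1$. Given $T$ and $U=u$, the posterior of $\mu_m$ is normal with mean $T_ma/(a+v)$ and variance $av/(a+v)$, where $a=s_m/u$. Since $(a+v)^2\ge4av$,
$$
E(\mu_m^2\mid T)\le s_m(1+nT_m^2/4)\,E(U^{-1}\mid T). \tag{A.8}
$$

The posterior density $p$ of $U$ satisfies
$$
2\frac{p'(u)}{p(u)}=\frac{\lambda-2+D(u)}u-\lambda-\sum_i\frac{T_i^2s_i}{(vu+s_i)^2},\qquad D(u)=\sum_i\frac{s_i}{vu+s_i}.
$$
It is of order $u^{(\lambda+k)/2-1}$ at $0$ and decays exponentially at infinity. For $k\ge2$ we thus have $\int p'=0$. With $L=\sum_iT_i^2/s_i$, this gives
$$
E\Bigl(\frac{\lambda-2+D(U)}U\,\Big|\,T\Bigr)\le\lambda+L.
$$

As $k\to\infty$, $s_i\to\infty$ uniformly over $i\ge k/4$. So for large $k$, $D(u)\ge k/2+2$ for all $u\le1$ and all $n$. The variable inside the last expectation is then at least $k/(2U)$ when $U\le1$, and at least $-2$ when $U>1$. Therefore
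$$
E(U^{-1}\mid T)\le1+2(\lambda+2+L)/k.
$$

Now $\sum_{i=1}^k(\lambda+i)^{-2}\le1/\lambda-1/(\lambda+k)$, so $\sum_i1/w_i\le k$. Hence the mean of $L$ under $M_{1,n}$ is at most $k/e$, and $E(U^{-1}\mid T)$ is bounded in probability. Also $T_m\sim N(0,1+v)$ and $ns_m\to0$. By (A.8), $E(\mu_m^2\mid T)\to0$ in probability.

By Chebyshev's inequality, both endpoints of the credible interval tend to $0$ in probability. Since $\mu_m\sim N(0,1)$ under $\Pi_1$, the coverage tends to $0$. ∎

**Proof of Corollary 1.** Put $Q=aZ_1^2+(Z_2^2+\cdots+Z_k^2)/B$. We claim that $Q/U\le_{st}R_k$ for some $a>1$ and $B>1$.

Choose $a_0>1$ close to 1 and $B_0>1$ large, so that $B_0^{k-1}>a_0$ and, at $(a_0,B_0)$, $E(Q^{\lambda/2})<E\{(\chi^2_k)^{\lambda/2}\}$. Comparing densities at the origin, as in (A.1), shows that $P(Q/U\le x)\ge P(R_k\le x)$ for small $x$. Next, for a constant $C_\lambda$, we have $P(U<u)\le C_\lambda u^{\lambda/2}$, with asymptotic equality as $u\downarrow0$. Dominated convergence gives
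$$
\frac{P(Q/U>x)}{P(R_k>x)}\to\frac{E(Q^{\lambda/2})}{E\{(\chi^2_k)^{\lambda/2}\}}<1\qquad(x\to\infty),
$$
so the same inequality holds for large $x$. Both statements persist for $a\le a_0$ and $B\ge B_0$. On the remaining compact interval, $P(Q/U\le x)$ increases uniformly to $P(Z_1^2/U\le x)>P(R_k\le x)$ as $a\downarrow1$ and $B\uparrow\infty$. This proves the claim.

By Lemma 1(iii), there is a feasible $b$ with $b_1<aK_{1,k}(\lambda)$. Take
$$
\Sigma_1=I,\qquad\Sigma_2=\operatorname{diag}(b_1,\dots,b_k),\qquad\Sigma_3=\operatorname{diag}(b_1/a,Bb_2,\dots,Bb_k),
$$
and let $\Pi_3=t_k(0,\Sigma_3,\lambda)$. The form $t'\Sigma_3^{-1}t$ is distributed as $Q/U$ under $\Pi_2$, and as $R_k$ under $\Pi_3$. By the claim and the argument of Lemma 1(i), $\Pi_3$ is asymptotically uniformly weakly informative relative to $\Pi_2$. It is not so relative to $\Pi_1$, because $b_1/a<K_{1,k}(\lambda)$. ∎
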